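\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\def\Ec{\mathcal E}
\def\Fc{\mathcal F}
\def\tf{\tilde f}
\def\tg{\tilde g}

\newtheorem{Lm}{Lemma}[section]
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\title{Complexity of Global Composite Non-Convex Optimization in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of oracle calls needed to find a \emph{global} minimum of a composite non-convex function, whose smooth part has H\"older-continuous gradient with respect to an arbitrary norm in dimension $n$. For the Euclidean norm this number is exponential in $n$. We prove that, for Lipschitz-continuous gradient, the Euclidean case is the only source of this curse of dimensionality: the complexity on the unit ball is $e^{o(n)}$ at every fixed accuracy if and only if the ball has no nearly Euclidean projection of dimension proportional to $n$. Below the exponential regime projections no longer suffice. For every norm and every H\"older exponent $\nu$, we determine the logarithm of the complexity up to a square, in terms of approximation of the ball by polytopes. For all $\ell_p$ and Schatten norms we determine it up to a constant factor, and find a transition at $p=1+\nu$. The general upper bounds come from one deterministic method, which uses only inexact function values and is universal in the H\"older parameters. The lower bounds hold for randomized methods with exact derivatives.
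\end{abstract}

\section*{Introduction}
We consider the problem
\begin{equation}
\min_{x\in X\subseteq\Ec}\{\psi(x):=f(x)+h(x)\},
\label{eq:Pr}
\end{equation}
where $\Ec$ is an $n$-dimensional normed space, the set $X$ and the function $h$ are known, and $f$ is a non-convex function with H\"older-continuous gradient, available through an oracle. Dvurechensky \cite{Dv} studied this problem for an arbitrary norm and an inexact oracle. He obtained a universal method, which makes the generalized gradient mapping small at a rate independent of $n$. We keep this setting and ask for a point at which $\psi$ is within $\e$ of its global minimum.

The complexity of finding stationary points is by now well developed, see \cite{Da,CDHS,Zh,Ko}. The usual reason to settle for such points is that global minimization needs a number of calls exponential in $n$ \cite{NY,No}; see also \cite{VIT}. The proof hides a smooth bump in one of many disjoint balls. But a general norm is not smooth, and a ball may fail to carry a smooth bump of constant height. In infinite dimensions this is a classical phenomenon: $\ell_p$ has no bump with $\nu$-H\"older derivative when $p<1+\nu$ \cite{DGZ}. So the standard argument does not tell whether the curse of dimensionality is present in a given non-Euclidean setup.

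Sometimes it is absent. On the simplex, a regular grid gives a polynomial-time approximation scheme for quadratic functions \cite{BK,Ne}, for polynomials of fixed degree \cite{KLP}, and for some wider classes \cite{KHE}. These results are close to Maurey's sampling argument \cite{Pi}, which was also applied to operator norms in \cite{BH}. A running time $\exp(O(n^{2/q}))$ was obtained in \cite{Ba} for a promise version of the $2\to q$ norm problem. In the other direction, the curse was proved for integration on wide classes of domains, with derivatives measured in the Euclidean norm \cite{HNUW,HPU}. For convex H\"older-smooth problems the role of the norm was studied in \cite{GN}. We know of no result which describes the norms in which smooth non-convex minimization is hard.

Let $N$ be the complexity of the problem, and let the H\"older constant be $1$. We obtain the following results.
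\begin{enumerate}
\item Let $\nu=1$. For every norm, every compact set and every $\e$, the number $N$ equals, up to a factor $e^{O(n)}$, the covering number of the set by $\sqrt\e D$, where $D$ is the L\"owner ellipsoid of the norm (Theorem \ref{Th:Low}). A refined form of this estimate gives an exact criterion. On the unit ball, $N=e^{o(n)}$ for every fixed $\e$ if and only if all nearly Euclidean projections of the ball have dimension $o(n)$ (Corollary \ref{Cor:Curse}).
\item Let $\nu\in(0,1]$, and let $m$ be the least number such that the unit ball is approximated within the factor $m^{\nu/(1+\nu)}$ by a polytope with at most $e^m$ vertices. Then, for every norm and all $\e$ below an absolute constant, the complexity on the unit ball satisfies
$$c\,m\le\ln N\le C\,m^2\e^{-1/\nu}$$
(Theorem \ref{Th:Poly}). This describes exactly the norms with quasi-polynomial complexity. We also construct a norm whose nearly Euclidean projections have dimension $O(\ln n)$, although $\ln N\ge cn^{1/3}$.
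\item For all $\ell_p$ and Schatten balls, we find $\ln N$ up to a factor which depends only on $p$ and $\nu$ (Theorem \ref{Th:lp}). For example, if $1<p<1+\nu$, then in $\ell_p^n$
$$\ln N\asymp n^{(1-1/p)(1+1/\nu)}\e^{-1/\nu}$$
as long as the right-hand side is at most $n$. For $p\ge1+\nu$ the curse is present.
\end{enumerate}
We count oracle calls, not arithmetic operations. In these results the oracle may be called at any point of $\Ec$, as it is natural when $X=\Ec$. The case of an oracle restricted to a compact set $X$ has a different and simpler answer, which is given in Theorem \ref{Th:In}.

Section \ref{S:Or} defines the model and gives the tools for lower bounds. Section \ref{S:Alg} describes the method and the influence of oracle errors. Section \ref{S:Main} contains the two theorems for general norms. Section \ref{S:Ex} treats the standard setups.

\textbf{Notation.} The norm of $\Ec$ is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and $B$ is the closed unit ball. The Euclidean unit ball of $\R^k$ is $B_2^k$. For $\nu\in(0,1]$ we put
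$$\alpha=1+\nu,\qquad s=1+1/\nu,\qquad\text{so that}\quad 1/\alpha+1/s=1.$$
We fix $\e_0=10^{-6}$. Positive constants $c,C$, and the constants in $\asymp$, may depend on $\nu$, and in Section \ref{S:Ex} on $p$, but on nothing else. We use two standard volume estimates for a $k$-dimensional unit ball: each of its subsets has a $\theta$-net of at most $(1+2/\theta)^k$ points, and the ball contains at least $\theta^{-k}$ points at pairwise distances greater than $\theta$.

\section{Oracle and Hard Instances}
\label{S:Or}
Let $\Fc_\nu$ be the class of differentiable functions $f:\Ec\to\R$ such that $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|^\nu$ for all $x,y$. These functions satisfy
\begin{equation}
|f(y)-f(x)-\la\nabla f(x),y-x\ra|\le\|y-x\|^\alpha/\alpha.
\label{eq:Tay}
\end{equation}
We assume that a compact set $K\subseteq X$ containing a solution of \eqref{eq:Pr} is known. A problem with H\"older constant $L_\nu$ on a ball of radius $R$ reduces to $\Fc_\nu$ and $K=B$, with $\e$ replaced by $\e/(L_\nu R^{1+\nu})$.

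\begin{Def}
A method \emph{uses $N$ points} if it makes at most $N-1$ oracle calls and then returns a point. The calls are made at points of $\Ec$, chosen adaptively and possibly at random, and return $f$ and $\nabla f$. The \emph{complexity} $N_\nu(K,\e)$ is the least $N$ with the following property. For each $h:K\to\R$ bounded from below, some method uses $N$ points and, for every $f\in\Fc_\nu$, returns with probability at least $1/2$ a point $\hat x\in K$ with $\psi(\hat x)\le\inf_K\psi+\e$.
\end{Def}

\subsection{Hidden Wells}
All our lower bounds for $N_\nu(K,\e)$ use the following form of the classical bump argument.

\begin{Lm}
\label{Lm:Well}
Let $A,\tau,P>0$. Let $\rho:\Ec\to[0,\infty)$ be drawn at random from a finite family of functions, each satisfying $\rho/A\in\Fc_\nu$ and $\min_K\rho\le\tau/2$. Assume that $\Pb(\rho(z)\le\tau)\le P$ for every $z\in\Ec$. Then $N_\nu(K,\e)\ge1/(2P)$ for all $\e<\tau/(100A)$.
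\end{Lm}
\begin{proof}
Let $\Phi'$ be the symmetric tent function of height $1$ supported on $[\tau/2,\tau]$, and let $\Phi(\tau)=0$. Then $\Phi=-\tau/4$ on $[0,\tau/2]$, $\Phi=0$ on $[\tau,\infty)$, and $\Phi'$ is $(4/\tau)$-Lipschitz. We claim that $f=\Phi(\rho)/(25A)$ belongs to $\Fc_\nu$.

Define $t_0$ by $At_0^\alpha=\tau$. If $\rho(z)\le\tau$, then a steepest descent step of length $t_0$ gives $0\le\tau-t_0\|\nabla\rho(z)\|_*+At_0^\alpha$. Hence $\|\nabla\rho(z)\|_*\le2At_0^\nu$, and the gradient of $\Phi(\rho)$ is bounded by $2At_0^\nu$ everywhere. This proves the H\"older inequality for $t:=\|z-z'\|\ge t_0$. Let $t<t_0$. We may assume that $\rho(z)\le\tau$, since the gradient vanishes where $\rho>\tau$. Then $|\rho(z')-\rho(z)|\le3At_0^\nu t$, and
$$\|\Phi'(\rho(z'))\nabla\rho(z')-\Phi'(\rho(z))\nabla\rho(z)\|_*
\le At^\nu+\frac4\tau\cdot3At_0^\nu t\cdot2At_0^\nu\le25At^\nu.$$
The claim follows. Also $\min_Kf=\min_\Ec f=-\tau/(100A)<-\e$.

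Take $h=0$, fix the random bits of a method, and run it on the zero function. It produces at most $N$ points, including the output. With probability at least $1-NP$ we have $\rho>\tau$ at all of them. In this event $f$ vanishes near each of these points, the run on $f$ is the same, and the method fails. Averaging over the random bits gives $NP\ge1/2$.
\end{proof}

The proof shows more than is stated. The bound holds with $h=0$, for an oracle which reveals $f$ in an arbitrarily small neighborhood of the query, and for the unconstrained problem with a global minimizer in $K$.

\subsection{Wells Given by a Smooth Seminorm}
Call a seminorm $|\cdot|$ on $\Ec$ \emph{admissible} if $|z|\le\|z\|$ for all $z$ and
\begin{equation}
|x+y|^\alpha+|x-y|^\alpha\le2|x|^\alpha+2|y|^\alpha,\qquad x,y\in\Ec.
\label{eq:Cl}
\end{equation}
Inequality \eqref{eq:Cl} holds for every Euclidean seminorm, by the parallelogram law and concavity of $t^{\alpha/2}$. Summing over coordinates, we get it for the $\ell_\alpha$ norm. For the Schatten $\alpha$-norm it is the Clarkson--McCarthy inequality \cite{Mc}. Throughout the paper,
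$$r=r(\e):=(2000\e)^{1/\alpha}.$$
For $\e\le\e_0$ we have $r\le\sqrt{2000\e}<1/20$.

\begin{Lm}
\label{Lm:Pack}
Let $|\cdot|$ be admissible. Then $|\cdot|^\alpha/8\in\Fc_\nu$. If $K$ contains $J$ points at pairwise $|\cdot|$-distances greater than $2r(\e)$, then $N_\nu(K,\e)\ge J/2$.
\end{Lm}
\begin{proof}
The function $\rho=|\cdot|^\alpha$ is convex. For a subgradient $g$ at $x$, inequality \eqref{eq:Cl} gives $0\le\rho(x+y)-\rho(x)-\la g,y\ra\le2\|y\|^\alpha$. So $\rho$ is differentiable. For $\|u\|=\|y\|$,
$$\la\nabla\rho(x+y),u\ra\le\rho(x+y+u)-\rho(x+y)\le\la\nabla\rho(x),u\ra+8\|y\|^\alpha.$$
This proves the first statement. For the second, apply Lemma \ref{Lm:Well} to $|z-x|^\alpha$, where $x$ is uniform on the $J$ points, with $A=8$, $\tau=r^\alpha$ and $P=1/J$.
\end{proof}

\subsection{The L\"owner Ellipsoid}
Let $D$ be the ellipsoid of least volume containing $B$, and let $|\cdot|_D$ be its norm. This norm is admissible. Identify $\Ec$ and $\Ec^*$ by the corresponding inner product. By John's theorem \cite{AGM}, there are vectors $u_i$ with $\|u_i\|=|u_i|_D=1$ and weights $c_i>0$ such that
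\begin{equation}
\sum_ic_i\,u_i\otimes u_i=I,\qquad\sum_ic_i=n.
\label{eq:John}
\end{equation}
For each $j$, the indices $i$ with $|\la u_i,u_j\ra|>1/2$ have total weight at most $4$. So a greedy choice gives at least $n/4$ of these vectors at pairwise $|\cdot|_D$-distances at least $1$. Applying Lemma \ref{Lm:Pack} to them, and to the three points $0,\pm u_1$, we obtain
\begin{equation}
N_\nu(B,\e)\ge\max\{2,n/8\},\qquad\e\le\e_0.
\label{eq:Triv}
\end{equation}
In particular, a bound $\ln N_\nu(B,\e)\ge t-\ln2$ implies $\ln N_\nu(B,\e)\ge t/2$. We use this without further comment.

\section{Averaging Method for Problems with Inexact Oracle}
\label{S:Alg}
The method does not try to place a query near each point of $K$. Instead, it represents each point as the mean of a random query point, which is reached by many short steps of mean zero. The sampling idea is Maurey's \cite{Pi}. On the simplex, the function $\hat f$ below is the Bernstein polynomial of $f$, cf.\ \cite{Ne,KHE}. What we add is the freedom to use many centers and polytopes much larger than $K$.

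\begin{algorithm}[h!]
\caption{Averaging Method}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE accuracy $\e>0$, integer $k\ge1$, number $\Lambda>0$, finite sets $Z\subset\Ec$ and $V\subset B$ such that $K\subseteq Z+\Lambda\conv V$.
\STATE Calculate an approximate value $\tf$ of $f$ at each point of
$$S=\Big\{z+\frac\Lambda k(v_1+\dots+v_k):\ z\in Z,\ v_1,\dots,v_k\in V\Big\}.$$
\STATE For $x\in K$, fix $z_x\in Z$ and a distribution $\pi_x$ on $V$ with $x=z_x+\Lambda\E_{\pi_x}v$. Put
$$\hat f(x)=\E\,\tf\Big(z_x+\frac\Lambda k(v_1+\dots+v_k)\Big),\qquad v_1,\dots,v_k\ \text{independent with law }\pi_x.$$
\ENSURE A point $\hat x\in K$ which minimizes $\hat f+h$ on $K$ up to $\e/4$.
\end{algorithmic}
\end{algorithm}

The expectation is a finite sum, so the method is deterministic. For a given $k$ it uses neither the H\"older exponent nor the H\"older constant.

\begin{Th}
\label{Th:Alg}
Let $f\in\Fc_\nu$ and $|\tf-f|\le\delta$ on $S$. Then $|\hat f-f|\le2\Lambda^\alpha k^{-\nu}+\delta$ on $K$. If $\delta\le\e/8$ and
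\begin{equation}
k\ge\Lambda^s(8/\e)^{1/\nu},
\label{eq:k}
\end{equation}
then $\psi(\hat x)\le\inf_K\psi+\e$. In particular, \eqref{eq:k} implies
\begin{equation}
N_\nu(K,\e)\le|Z|\binom{|V|+k}{k}\le|Z|\,(|V|+1)^k.
\label{eq:Up}
\end{equation}
\end{Th}
\begin{proof}
Put $x_j=x+\frac\Lambda k\sum_{i\le j}(v_i-\E v_i)$. This is a martingale with $x_0=x$, its steps have norm at most $2\Lambda/k$, and $\hat f(x)=\E\tf(x_k)$. Apply \eqref{eq:Tay} to each step. The linear terms have mean zero, and $2^\nu\le\alpha$. Hence
$$|\E f(x_k)-f(x)|\le\frac k\alpha\Big(\frac{2\Lambda}k\Big)^\alpha\le2\Lambda^\alpha k^{-\nu}.$$
Under \eqref{eq:k} this is at most $\e/4$. Then $|\hat f-f|\le3\e/8$, and the error of $\hat x$ is at most $2\cdot3\e/8+\e/4=\e$. Counting multisets gives $|S|+1\le|Z|\binom{|V|+k-1}k+1\le|Z|\binom{|V|+k}k$.
\end{proof}

For unconstrained problems an upper model of $f$ is enough. Recall the inexact oracle of \cite{Dv}, which extends that of \cite{DGN}. For a total error $\delta$, which is the sum of a controlled part and an uncontrolled part $\delta_u$, it returns $\tf(x)$ and $\tg(x)$ such that
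\begin{equation}
|f(x)-\tf(x)|\le\delta,\qquad f(y)\le\tf(x)+\la\tg(x),y-x\ra+\frac L2\|y-x\|^2+\delta\quad\forall y,
\label{eq:IO}
\end{equation}
where $L$ may depend on the controlled error.

\begin{Cor}
\label{Cor:IO}
Let $X=\Ec$, $h=0$, and assume only \eqref{eq:IO}. A minimizer $\hat x$ of $\tf$ on $S$ satisfies
$$f(\hat x)-\inf_Kf\le2L\Lambda^2/k+2(k+1)\delta.$$
\end{Cor}
\begin{proof}
By \eqref{eq:IO}, each step of the same martingale increases $\E f$ by at most $2L\Lambda^2/k^2+2\delta$. Selecting by $\tf$ in place of $f$ costs another $2\delta$.
\end{proof}

If $\delta_u=0$ and $L\le C\delta^{-(1-\nu)/(1+\nu)}$, which is the H\"older case of \cite{Dv}, the choice $\delta=(\Lambda/k)^\alpha$ again gives the error $C\Lambda^\alpha k^{-\nu}$.

An uncontrolled error in the upper model produces a threshold. Let $K=B$, let $L$ be constant, and let $\e\le L$. In $\ell_1^n$, Corollary \ref{Cor:IO} with $V=\{\pm e_i\}$ shows that $(2n)^{\lceil4L/\e\rceil}$ calls suffice when $\delta\le\e^2/(24L)$. But if $\delta_u\ge9\e^2/L$, then $2^{n-1}$ points are needed in every norm. Indeed, put $G=\sqrt{2L\delta_u}$. Any $G$-Lipschitz function satisfies \eqref{eq:IO} with $\tf=f$ and $\tg=0$. There are $2^n$ functions $-G(1/4-\|z-x\|)_+$ with $x\in B$ and disjoint supports. Their depth is $G/4>\e$, so the last paragraph of the proof of Lemma \ref{Lm:Well} applies.

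\section{Complexity in an Arbitrary Norm}
\label{S:Main}
\subsection{The Curse of Dimensionality}
Let $H_K(\theta)$ be the logarithm of the least number of translates of $\theta D$ which cover $K$. The norm $\|\cdot\|$ can exceed $|\cdot|_D$ by the factor $\sqrt n$. So a function from $\Fc_1$ can have curvature $n$ with respect to $|\cdot|_D$. Nevertheless, on the exponential scale it is no harder to minimize than a function of curvature $1$.

\begin{Th}
\label{Th:Low}
For every norm, every nonempty compact $K$, every $\e>0$ and every $k\in\{1,\dots,n\}$,
\begin{equation}
H_K(90\sqrt\e)-\ln2\ \le\ \ln N_1(K,\e)\ \le\ H_K\Big(\sqrt{\frac{k\e}{72n}}\Big)+k\ln\frac{9en}k.
\label{eq:Low}
\end{equation}
In particular, $|\ln N_1(K,\e)-H_K(\sqrt\e)|\le Cn$.
\end{Th}
\begin{proof}
A maximal subset of $K$ with pairwise $|\cdot|_D$-distances greater than $90\sqrt\e$ has at least $\exp H_K(90\sqrt\e)$ points. Since $2r(\e)\le90\sqrt\e$, Lemma \ref{Lm:Pack} gives the lower bound.

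For the upper bound we need a polytope with only $O(n)$ vertices; cf.\ \cite{Bv} for this step. The theorem of Batson, Spielman and Srivastava \cite{BSS} states that a decomposition of $I$ into positive rank-one terms can be reweighted so that at most $4n$ weights are non-zero and the new sum lies between $I$ and $9I$. Apply it to \eqref{eq:John}, and let $V\subset B$ consist of the remaining vectors $\pm u_i$. Then $|V|\le8n$. Taking the trace, we see that the new weights sum to at most $9n$. Hence $\max_{v\in V}\la y,v\ra\ge|y|_D/(3\sqrt n)$ for all $y$, that is,
$$D\subseteq3\sqrt n\conv V.$$
Let $\theta=\sqrt{k\e/(72n)}$, let $Z$ be the set of centers of an optimal covering of $K$ by $\theta D$, and let $\Lambda=3\theta\sqrt n$. Then $K\subseteq Z+\Lambda\conv V$ and $8\Lambda^2/\e=k$. Now use \eqref{eq:Up} and $\binom{8n+k}k\le(9en/k)^k$.

The last statement follows with $k=n$, because $H_K(\theta/\lambda)\le H_K(\theta)+n\ln(1+2\lambda)$.
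\end{proof}

Taking $k=\lceil\eta n\rceil$ with $\eta$ arbitrarily small, we get a criterion for any sequence of norms and sets with $n\to\infty$. We have $\ln N_1(K,\e)=o(n)$ for all fixed $\e>0$ if and only if $H_K(\theta)=o(n)$ for all fixed $\theta>0$. For balls it has a more transparent form. Let $\kappa(\Ec)$ be the largest $k$ for which some linear map $T:\Ec\to\R^k$ satisfies
$$\tfrac12B_2^k\subseteq T(B)\subseteq B_2^k.$$

\begin{Cor}
\label{Cor:Curse}
Let $\e\le\e_0$ and $\gamma=\kappa(\Ec)/(\e n)$. Then $N_1(B,\e)\ge2^{\kappa(\Ec)}$. If $\gamma\le1$, then
$$\ln N_1(B,\e)\le Cn\sqrt\gamma\,\ln(e/\gamma).$$
Thus, for any sequence of normed spaces with $n\to\infty$, we have $N_1(B,\e)=e^{o(n)}$ for every fixed $\e>0$ if and only if $\kappa(\Ec)=o(n)$.
\end{Cor}
\begin{proof}
Write $\kappa=\kappa(\Ec)$. The seminorm $\|Tz\|_2$ is admissible, and $B$ contains $5^\kappa$ points at pairwise distances greater than $1/10$ in this seminorm. Lemma \ref{Lm:Pack} gives the lower bound.

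Let $g$ be a standard Gaussian vector for the inner product of $D$, and let $w=\E\|g\|_*$. We use two classical results, see \cite{AGM}. Sudakov's inequality gives $\theta^2H_B(\theta)\le Cw^2$. Since $\|\cdot\|_*\le|\cdot|_D$, Milman's form of Dvoretzky's theorem gives a subspace of dimension at least $cw^2$ and a number $\lambda>0$ such that $\lambda|y|_D/2\le\|y\|_*\le\lambda|y|_D$ on this subspace. The orthogonal projection onto it, divided by $\lambda$, shows that $\kappa\ge cw^2$. Therefore $H_B(\theta)\le C\kappa/\theta^2$. It remains to take $k=\lceil n\sqrt\gamma\rceil$ in \eqref{eq:Low}.
\end{proof}

\subsection{Below the Exponential Regime}
Corollary \ref{Cor:Curse} does not distinguish polynomial complexity from $e^{\sqrt n}$, and it concerns only $\nu=1$. Both questions are addressed by a different invariant.

\begin{Def}
The \emph{polyhedral index} of $\Ec$ is
$$m_\nu(\Ec)=\inf\big\{\max\{\Lambda^s,\ln|V|\}:\ \Lambda\ge1,\ V\subset B\text{ finite},\ B\subseteq\Lambda\conv V\big\}.$$
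\end{Def}

\begin{Th}
\label{Th:Poly}
For every norm, every $\nu\in(0,1]$ and every $\e\le\e_0$,
$$c\,\big(m_\nu(\Ec)+\min\{n,1/\e\}\big)\ \le\ \ln N_\nu(B,\e)\ \le\ C\,m_\nu(\Ec)^2\,\e^{-1/\nu}.$$
\end{Th}

Let us first explain the lower bound. If no good polytope exists, there are many linear functionals such that each point of $B$ is almost annihilated by almost all of them. We hide the minimum where one of them equals $1$. A query far from $B$ could test many functionals at once. To prevent this, we add a penalty which is large at such queries. The main point is that the property of the functionals also makes this penalty smooth.

\begin{proof}
Write $m=m_\nu(\Ec)\ge1$ and $N=N_\nu(B,\e)$. The upper bound is \eqref{eq:Up} with $Z=\{0\}$, a pair $\Lambda,V$ such that $\max\{\Lambda^s,\ln|V|\}\le2m$, and the least $k$ satisfying \eqref{eq:k}.

Next, let $k=\min\{n,\lfloor1/(32000\e)\rfloor\}$. John's theorem, applied to any $k$-dimensional linear image of $B$, gives a map $T$ with $k^{-1/2}B_2^k\subseteq T(B)\subseteq B_2^k$. So $B$ contains $2^k$ points at pairwise $\|T\cdot\|_2$-distances greater than $1/(2\sqrt k)\ge2r$. By Lemma \ref{Lm:Pack}, $\ln N\ge c\min\{n,1/\e\}$.

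It remains to prove $\ln N\ge cm$. Put
$$t=m/4,\qquad\Lambda=t^{1/s}.$$
If $t<\max\{8^s,\ln(6n)\}$, the bound follows from \eqref{eq:Triv}. So we assume that $\Lambda\ge8$ and $e^t\ge6n$.

\emph{Step 1: the functionals.} We claim that there is a nonempty finite set $Y$ of unit vectors of $\Ec^*$ whose uniform distribution $\mu$ satisfies
\begin{equation}
\mu\{y:|\la y,v\ra|\ge2/\Lambda\}\le e^{-2t}\qquad\text{for all }v\in B.
\label{eq:Spread}
\end{equation}
Suppose not. Start with a $(1/\Lambda)$-net of the dual unit sphere, of size at most $(1+2\Lambda)^n$. While the current set is nonempty, choose $v\in B$ which violates \eqref{eq:Spread} for it, and delete all $y$ with $|\la y,v\ra|\ge2/\Lambda$. Each step deletes a fraction greater than $e^{-2t}$. So the number of steps is at most $\lceil e^{2t}n\ln(1+2\Lambda)\rceil\le3nte^{2t}$. Let $V$ consist of the chosen vectors and their negatives. For every unit $y\in\Ec^*$ we have $\max_{v\in V}\la y,v\ra\ge2/\Lambda-1/\Lambda$. Hence $B\subseteq\Lambda\conv V$. But $\Lambda^s=t<m$ and $|V|\le6nte^{2t}<e^{4t}=e^m$. This contradicts the definition of $m$.

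\emph{Step 2: the penalty.} Let $\varphi(u)=\sin^2(\pi u/2)$. Then $0\le\varphi\le1$, $\varphi(1)=1$, $\varphi(u)\le\pi^2u^2/4$, $|\varphi'|\le\pi/2$ and $|\varphi''|\le\pi^2/2$. Define
$$a(z)=\frac1t\ln\E_\mu e^{t\varphi(\la y,z\ra)}\ge0.$$
Let $\mu_z$ be the distribution with density $\exp(t\varphi(\la y,z\ra)-ta(z))$ with respect to $\mu$. This density is at most $e^t$, however large $z$ is. Since $e^{-t}\le1/t\le\Lambda^{-2}$, inequality \eqref{eq:Spread} gives
\begin{equation}
\E_{\mu_z}\la y,v\ra^2\le\frac4{\Lambda^2}+e^te^{-2t}\le\frac5{\Lambda^2}=:\beta^2,\qquad z\in\Ec,\ v\in B.
\label{eq:Tilt}
\end{equation}
With $\varphi',\varphi''$ evaluated at $\la y,z\ra$, we have
\begin{align*}
\la\nabla a(z),v\ra&=\E_{\mu_z}\varphi'\la y,v\ra,\\
\la\nabla^2a(z)u,v\ra&=\E_{\mu_z}\varphi''\la y,u\ra\la y,v\ra+t\operatorname{Cov}_{\mu_z}\big(\varphi'\la y,u\ra,\varphi'\la y,v\ra\big).
\end{align*}
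For $u,v\in B$, the Cauchy--Schwarz inequality and \eqref{eq:Tilt} bound these expressions in absolute value by $\pi\beta/2$ and $8t\beta^2$. Therefore
$$\|\nabla a(z)-\nabla a(z')\|_*\le8\min\{\beta,\ t\beta^2\|z-z'\|\}\le8t^\nu\beta^\alpha\|z-z'\|^\nu\le40\|z-z'\|^\nu,$$
where we used $\Lambda^\alpha=t^\nu$. Further, the relative entropy of $\mu_z$ with respect to $\mu$ is non-negative, which means that $a(z)\le\E_{\mu_z}\varphi(\la y,z\ra)$. By \eqref{eq:Tilt},
\begin{equation}
a(z)\le\pi^2\beta^2/4\le1/4,\qquad z\in B.
\label{eq:aSmall}
\end{equation}

\emph{Step 3: the wells.} Draw $y$ from $\mu$ and put
$$\rho_y(z)=1-\varphi(\la y,z\ra)+a(z)\ge0.$$
The gradient of $\varphi(\la y,\cdot\ra)$ has H\"older constant at most $\pi^{1-\nu}(\pi^2/2)^\nu\le5$. So $\rho_y/45\in\Fc_\nu$. At a point $x\in B$ with $\la y,x\ra=1$ we have $\rho_y(x)\le1/4$ by \eqref{eq:aSmall}. By the definition of $a$, for every $z\in\Ec$ we have $\E_\mu e^{t(1-\rho_y(z))}=1$. Markov's inequality gives $\Pb(\rho_y(z)\le1/2)\le e^{-t/2}$. Lemma \ref{Lm:Well} with $A=45$ and $\tau=1/2$ yields $N\ge e^{m/8}/2$.
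\end{proof}

\begin{Cor}
Fix $\nu\in(0,1]$ and $\e\le\e_0$. For a sequence of normed spaces with $n\to\infty$, the complexity $N_\nu(B,\e)$ is quasi-polynomial in $n$ if and only if $B$ is approximated within a polylogarithmic factor by a polytope with quasi-polynomially many vertices. It is $\exp(n^{o(1)})$ if and only if $B$ is approximated within a factor $n^{o(1)}$ by a polytope with $\exp(n^{o(1)})$ vertices. Neither property depends on $\nu$ or $\e$.
\end{Cor}

This is immediate from Theorem \ref{Th:Poly}. We add three remarks.

First, the upper bound of the theorem is attained by Algorithm \ref{Alg}. So, at a fixed accuracy $\e\le\e_0$, exact gradients, adaptivity and randomization together can reduce the logarithm of the number of calls at most to the order of its square root.

Second, for $\nu=1$ and fixed $\e\le\e_0$, both powers of $m_1$ occur. In $\ell_1^n$ we have $m_1\asymp\ln n\asymp\ln N$ for $n\ge2$. In $\ell_2^n$ we have $\ln N\asymp n$, while $m_1\le C\sqrt n$. To see the latter, split the coordinates into $\lceil\sqrt n\rceil$ almost equal blocks and let $V$ be the union of $1/2$-nets of their unit balls.

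Third, the index $m_1$ cannot be replaced by $\kappa$. Let $n$ be large and $l=\lfloor cn^{1/3}\rfloor$ with small $c$. By Hoeffding's inequality and the union bound, there is a set $W\subset\{\pm n^{-1/2}\}^n$ of $2^l$ vectors with $|\la w,w'\ra|\le1/(33l)$ for $w\ne w'$. Let $B$ be the convex hull of the \emph{generators} $\pm w$, $w\in W$, and $\pm\sqrt{n/l}\,e_i$, $i\le n$. We claim that
$$\kappa(\Ec)\le C\ln n,\qquad\text{whereas}\qquad\ln N_1(B,\e_0)\ge cn^{1/3}.$$

Let $T$ be as in the definition of $\kappa$. Its squared Frobenius norm is at most $l$. The Gram matrix of any $33l$ vectors from $W$ has norm at most $2$, so the sum of $\|Tw\|_2^2$ over these vectors is at most $2l$. Thus fewer than $33l$ vectors $w\in W$ have $\|Tw\|_2\ge1/2$. The unit sphere of $\R^\kappa$ is covered by the caps $\{u:\la u,Tv\ra\ge1/2\}$, where $v$ is a generator. At most $2n+66l$ of them are nonempty, and each has measure at most $e^{-\kappa/8}$. This proves the first claim.

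Now let $B\subseteq\Lambda\conv V$ with $V\subset B$ and $\Lambda\le\sqrt l/2$. Write each $v\in V$ as a convex combination of generators. For every $w\in W$ some $v\in V$ satisfies $\la w,v\ra\ge2/\sqrt l$. All generators other than $w$ have inner product at most $1/\sqrt l$ with $w$. So $w$ has weight at least $1/\sqrt l$ in $v$, and therefore $|V|\ge2^l/\sqrt l$. Hence $m_1\ge cl$, and Theorem \ref{Th:Poly} gives the second claim.

\section{Standard Setups}
\label{S:Ex}
\subsection{$\ell_p$ and Schatten Norms}
We treat two cases together. In the \emph{vector case}, $\Ec=\R^d$ with the $\ell_p$ norm, and $b=1$. In the \emph{matrix case}, $\Ec=\R^{d\times d}$ with the $\ell_p$ norm of the singular values, and $b=d$. In both cases $n=bd$. We write $\|\cdot\|_p$ for the norm, $B_p$ for its ball, and $1/p+1/q=1$.

Let $U$ be a uniform random sign vector in the vector case, and a Haar orthogonal matrix in the matrix case. The next lemma uses the standard splitting into large and small coordinates, cf.\ \cite{MS}.

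\begin{Lm}
\label{Lm:Tail}
Let $1<\sigma\le2$, $1/\sigma+1/\sigma'=1$, $j\in\{1,\dots,d\}$ and $z\ne0$. Then
$$\Pb\big(\la U,z\ra\ge2j^{1/\sigma'}\|z\|_\sigma\big)\le e^{-bj/6}.$$
\end{Lm}
\begin{proof}
We first check that $\E e^{\la U,u\ra}\le\exp(3\|u\|_2^2/(2b))$ for all $u$. For signs this is standard. For matrices, write a standard Gaussian matrix as $G=U(G^TG)^{1/2}$, with independent factors. Then $\E[G|U]=\lambda U$ with $\lambda=\E\|G\|_1/d$. We have $\E\|G\|_2^2=d^2$ and $\E\|G\|_4^4=2d^3+d^2\le3d^3$, so H\"older's inequality gives $\lambda^2\ge d/3$. Jensen's inequality proves the claim.

Split $z=z'+z''$, where $z'$ keeps the $j$ coordinates of largest modulus, or the $j$ largest singular values. Then
$$\la U,z'\ra\le\|z'\|_1\le j^{1/\sigma'}\|z\|_\sigma,\qquad\|z''\|_2^2\le j^{2/\sigma'-1}\|z\|_\sigma^2.$$
Chernoff's bound for the event $\la U,z''\ra\ge j^{1/\sigma'}\|z\|_\sigma$ finishes the proof.
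\end{proof}

\begin{Th}
\label{Th:lp}
Let $1\le p\le\infty$, $\nu\in(0,1]$, $\e\le\e_0$ and $M=d^{\min\{1,s/q\}}\e^{-1/\nu}$. In the matrix case, and in the vector case with $p>1$,
$$\ln N_\nu(B_p,\e)\asymp n\ln(1+M/d).$$
In the vector case with $p=1$,
$$\ln N_\nu(B_1,\e)\asymp d\ln(1+M/d)+M\ln(1+d/M).$$
\end{Th}
\begin{proof}
Write $N=N_\nu(B_p,\e)$. In the upper bounds, $k$ is always the least integer satisfying \eqref{eq:k}.

\emph{Upper bound for $p\ge\alpha$.} Here $M/d=\e^{-1/\nu}$. Let $Z$ be an $\e$-net and $V$ a $1/2$-net of $B_p$. Then $B_p\subseteq2\conv V$, so we may take $\Lambda=2\e$. We get $k\le C$, and \eqref{eq:Up} gives $\ln N\le Cn\ln(1/\e)$.

\emph{Upper bound for matrices, $p<\alpha$.} We have $B_p\subseteq d^{1/q}B_1$. Let $V$ consist of the matrices $uv^T$, where $u,v$ lie in a $1/2$-net of the Euclidean ball of $\R^d$. Then $|V|\le25^d$ and $B_1\subseteq4\conv V$. If $M\le d$, take $Z=\{0\}$ and $\Lambda=4d^{1/q}$. Then $k\asymp M$ and $\ln N\le CdM$. If $M>d$, put $\lambda=(M/d)^{1/s}$ and cover $d^{1/q}B_1$ by $(1+2\lambda)^n$ translates of $\lambda^{-1}d^{1/q}B_1$. With $\Lambda=4d^{1/q}/\lambda$ we get $k\asymp d$ and $\ln N\le n\ln(1+2\lambda)+Cn$.

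\emph{Upper bound for vectors, $p<\alpha$.} Take $Z=\{0\}$, $V=\{0,\pm e_1,\dots,\pm e_d\}$ and $\Lambda=d^{1/q}$. Then $k\asymp M$, and
$$\ln N\le\ln\binom{2d+1+k}k\le C\big(d\ln(1+M/d)+M\ln(1+d/M)\big).$$
This is the required bound if $p=1$ or $M\ge d$.

Let $p>1$ and $M<d$. We remove the extra logarithm by estimating $\hat f$ with importance sampling. After one call we can subtract the affine part of $f$ at $0$. So assume that $f(0)=0$ and $\nabla f(0)=0$. Then $f$ is $1$-Lipschitz on $B_p$, and $|f|\le\Lambda^\alpha\le d$ on $S$. Let $\pi_x$ give mass $|x_i|/\Lambda$ to $\operatorname{sign}(x_i)e_i$ and the remaining mass to $0$. Let $\bar\pi$ give mass $1/2$ to $0$ and $1/(4d)$ to each $\pm e_i$. Since $\Lambda^p=d^{p-1}$,
$$\E_{\bar\pi}(\pi_x/\bar\pi)^p\le2^{p-1}+(4d)^{p-1}\Lambda^{-p}\|x\|_p^p\le6.$$
For independent $v_1,\dots,v_k$ with law $\bar\pi$, the variable
$$\xi_x=f\Big(\frac\Lambda k\sum_iv_i\Big)\prod_i\frac{\pi_x(v_i)}{\bar\pi(v_i)}$$
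has mean $\hat f(x)$ and satisfies $\E|\xi_x|^p\le6^kd^p$. One oracle call gives $\xi_x$ for all $x$.

The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum\zeta_i|^p\le2\sum\E|\zeta_i|^p$ for independent centered variables and $1\le p\le2$. So the mean of $Q$ copies of $\xi_x$ has $p$-th central moment at most $8\cdot6^kd^pQ^{1-p}$. For some $Q$ with $\ln Q\le C(k+\ln(d/\e))$, this mean is within $\e/16$ of $\hat f(x)$ with probability at least $3/4$. With probability at least $1/2$, the median of $\lceil Cd\ln(1/\e)\rceil$ such means has this accuracy at all points of an $(\e/16)$-net of $B_p$. Using the nearest point of the net, we approximate $f$ on $B_p$ within $\e/4+\e/16+\e/16=3\e/8$. As in Theorem \ref{Th:Alg}, this is enough. Since $q<\infty$, we have $\ln(d/\e)\le CM$. Thus $\ln N\le CM$.

\emph{Lower bound for large $M$.} Put $\gamma_0=\min\{1,d^{1/s-1/q}\}$. The norm $\gamma\|\cdot\|_\alpha$ is admissible for $0<\gamma\le\gamma_0$. Put
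$$M'=(\gamma_0d^{1/q}/r)^s=2000^{-1/\nu}M.$$
In both cases $(\vol B_p/\vol B_\alpha)^{1/n}\asymp d^{1/\alpha-1/p}=d^{1/q-1/s}$; for matrices see \cite{SR}. Comparing volumes, we find $(c(M'/d)^{1/s})^n$ points of $B_p$ at pairwise $\gamma_0\|\cdot\|_\alpha$-distances greater than $2r$. By Lemma \ref{Lm:Pack}, there is $C_1$ such that $\ln N\ge cn\ln(1+M/d)$ for $M\ge C_1d$.

\emph{Lower bound for small $M$.} For $M<C_1d$, the same inequality follows from
\begin{equation}
\ln N\ge c\,b\min\{M,d\},
\label{eq:Small}
\end{equation}
which we now prove for all $M$. Let $j=\lfloor6^{-s}\min\{M',d\}\rfloor$. Taking the first coordinate, or the first column, maps $B_p$ onto the Euclidean ball of $\R^b$. So $\ln N\ge cb$ by Lemma \ref{Lm:Pack}, which settles the case $j=0$. For $j\ge1$, put
$$x=d^{-1/p}U,\qquad y=d^{-1/q}U,\qquad\gamma=3rj^{1/s}d^{-1/q}\le\gamma_0,$$
$$\rho(z)=(\gamma\|z\|_\alpha)^\alpha+|1-\la y,z\ra|^\alpha.$$
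Here $\|x\|_p=\|y\|_q=\la y,x\ra=1$, and $\rho/16\in\Fc_\nu$ by Lemma \ref{Lm:Pack}. We have $\gamma\|x\|_\alpha=3r(j/d)^{1/s}\le r/2$, so $\rho(x)\le r^\alpha/2$. If $\rho(z)\le r^\alpha$, then $z\ne0$ and
$$\la U,z\ra\ge\tfrac23d^{1/q}=2j^{1/s}r/\gamma\ge2j^{1/s}\|z\|_\alpha.$$
By Lemma \ref{Lm:Tail} this has probability at most $e^{-bj/6}$. The proof of Lemma \ref{Lm:Well} applies without change to this family, which depends continuously on $U$. With $A=16$ and $\tau=r^\alpha=2000\e$, it gives $N\ge e^{bj/6}/2$. This proves \eqref{eq:Small}.

\emph{The additional term in $\ell_1^d$.} If $d<16M$, then $M\ln(1+d/M)\le d\le16\min\{M,d\}$, and \eqref{eq:Small} applies. Let $d\ge16M$, and let $j$ be the largest integer smaller than $(2r)^{-s}$. Then $1\le j\le M$ and $j\asymp M$. A random $j$-subset of the coordinates meets a fixed one in at least $j/2$ elements with probability at most $2^j(j/d)^{j/2}$. So there are at least $(d/(4j))^{j/2}$ such subsets with pairwise intersections smaller than $j/2$. Their indicators, divided by $j$, lie in $B_1$ and have pairwise $\ell_\alpha$-distances at least $j^{-1/s}>2r$. Lemma \ref{Lm:Pack} gives $\ln N\ge cM\ln(1+d/M)$.
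\end{proof}

Thus, for both families, the complexity at a fixed accuracy is exponential in the dimension exactly when $p\ge1+\nu$. For the nuclear norm, its logarithm is of order $d\,\e^{-1/\nu}$ as long as $\e^{-1/\nu}\le d$, although the dimension is $d^2$.

\subsection{Oracle Restricted to the Feasible Set}
Finally, let $X\subseteq B$ be convex and compact. Assume that the H\"older condition holds only on $X$ and that the oracle can be called only on $X$. Let $N^X_\nu(\e)$ be the corresponding complexity for deterministic methods, with $K=X$. Let $\mathcal V_X(\theta)$ be the least size of a set $V\subseteq X$ such that $X\subseteq\conv V+\theta B$.

\begin{Th}
\label{Th:In}
For every norm and every $\e>0$,
$$\mathcal V_X\big((3\e)^{1/\alpha}\big)\le N^X_\nu(\e)\le\big(\mathcal V_X(\e/16)+1\big)^{\lceil(8/\e)^{1/\nu}\rceil}.$$
\end{Th}
\begin{proof}
Let $V$ be optimal for $\theta=\e/16$. Subtract the affine part of $f$ at a point of $V$, so that $f$ becomes $2$-Lipschitz on $X$. For $Z=\{0\}$ and $\Lambda=1$, we have $V\subseteq S$, and the martingale in Theorem \ref{Th:Alg} stays in $\conv V$. So we approximate $f$ within $\e/4$ on $\conv V$, and hence within $3\e/8$ on $X$. This gives the upper bound.

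For the lower bound, put $\theta=(3\e)^{1/\alpha}$ and $h=0$. Let $z_1,\dots,z_N$ be the points used on the zero function. If $N<\mathcal V_X(\theta)$, there are $x\in X$ and a unit $y\in\Ec^*$ with $\la y,x-z_i\ra>\theta$ for all $i$. The function $f(z)=-(\theta+\la y,z-x\ra)_+^\alpha/\alpha$ belongs to $\Fc_\nu$ and vanishes near every $z_i$, while $f(x)<-\e$.
\end{proof}

Let $X=B_p$ with $1<p\le2$. If $X\subseteq\conv V+B/3$, then for every $U$ some $v\in V$ satisfies $\la U,v\ra\ge\frac23d^{1/q}$. Lemma \ref{Lm:Tail} with $\sigma=p$ gives $\mathcal V_X(1/3)\ge\exp(b\lfloor3^{-q}d\rfloor/6)$. So the restricted oracle needs exponentially many calls, and for $1<p<1+\nu$ the gain in Theorem \ref{Th:lp} depends on queries outside the ball.

\section*{Conclusion}
We described how the complexity of global composite minimization depends on the norm in which smoothness is measured. For Lipschitz-continuous gradient, the curse of dimensionality holds on a ball exactly when the ball has a nearly Euclidean projection of proportional dimension. For every H\"older exponent, the polyhedral index determines the logarithm of the complexity at a fixed accuracy up to a square. For $\ell_p$ and Schatten norms the logarithm is determined up to a constant factor. We leave open an exact criterion for the curse in a general norm when $\nu<1$, and a geometric invariant which gives the logarithm up to a constant factor in every norm.

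\end{document}
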